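# How Long Must a Prefix Be to Compile LoRA? A Lookup-Table Bound for Whole Frozen Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the other layers of a frozen transformer supply what a prefix cannot express at one head? We show that, for almost all weights, this takes a prefix as long as a lookup table. Consider a decoder of any fixed depth $L\ge2$, a vocabulary of size $V$, and contexts of at most $n$ tokens. Place a LoRA update of any rank, including rank one, on any attention or MLP matrices in any blocks. For almost every choice of frozen weights and adapter factors, a deep key–value prefix approximates the adapted outputs arbitrarily well only if it has $\Omega(V^n)$ slots per head, and $2V^n$ slots always suffice. The lower bound assumes no norm cap, so it covers constructions whose keys and values diverge as the error shrinks. When a first-block query or key matrix is adapted, we also give an explicit bound for arbitrary domains. The proof shows that a short prefix which reproduces the outputs must reproduce almost all hidden states. The resulting error floors are positive, but we do not estimate their size.

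## 1 Introduction

LoRA edits the weights of a model, whereas prefix tuning adds keys and values to its attention layers (Hu et al., 2022; Li & Liang, 2021). Mondal & Shihab (2026) ask when one shared prefix can replace a given adapter. At a single head they find both outcomes. Some targets have an error floor at every prefix length. Others, under a query-exposure condition, are approximated to any tolerance $\epsilon$ by $2r$ slots for rank $r$, with values of size $O(\epsilon^{-3/2})$.

Neither outcome settles the question for a network. Prefixes in other layers might prepare or repair the computation at the adapted head. Parameter counting does not help, since a rank-one adapter has only $O(d)$ parameters at width $d$. Exact identifiability is also insufficient, since the $2r$-slot construction works only as a limit of diverging prefixes.

This paper determines the whole-network cost for generic weights. The contributions are:

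- **A tight length law.** Compiling a generic adapter on all contexts of at most $n$ tokens takes $\Theta(V^n)$ slots, wherever the adapter is placed (Section 4).
- **Control of diverging prefixes.** A limit of prefixes has no more algebraic freedom than its number of parameters. Consequently, on most contexts it must compute each exponential of the adapted network at the same sublayer as that network does (Section 5).
- **From outputs to hidden states.** A short prefix that matches the outputs must match the residual stream on most contexts, sublayer by sublayer. This fails at the first adapted matrix (Section 6).

## 2 Related work

The starting point is the prefix decomposition of Petrov et al. (2024) and the common-query reduction of Mondal & Shihab (2026), who leave prefixes acting on earlier layers open. Gupta et al. (2026) compare the subspaces that prefixes and LoRA reach at a fixed context. Li et al. (2026) show that a generic prefix cannot be merged into its own head, and exclude whole-network merging from their scope.

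Known lower bounds use other targets. Wang et al. (2023) construct hard datasets for one layer, and Meyer et al. (2025) bound the memory of a prompt by counting outputs. Chen et al. (2024) prove multilayer bounds for a composition task at bounded precision. In the other direction, Hsu & Lai (2026) prove universality for prompted random transformers. We know of no earlier superpolynomial bound for a fixed low-rank adapter in a generic deep network.

Several ideas are borrowed. The transcendence input is the theorem of Ax (1971), in the form given by Kirby (2010). Marcotte & Bruna (2026) apply that theorem to interpolation by attention. Lemma 4 is a version of the valuation inequality of Wilkie (1996). It is needed because fixed-size network classes are not closed (Petersen et al., 2021). Identifying a network by its singularities goes back to Fefferman (1994), and Lemma 12 is a partial-derivative count in the style of Nisan & Wigderson (1997). The upper bound uses generic injectivity (Nikolaou et al., 2025) and surjectivity of pre-normalized blocks (Jiang & Haghtalab, 2025), both reproved here in the form needed.

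## 3 A whole-network interface

Let $\mathcal D_n$ be the set of contexts with $1$ to $n$ tokens from a vocabulary of size $V\ge2$. Write $X'\preceq X$ when $X'$ is a nonempty initial segment of $X$. The decoder has $L$ blocks, hence $J=2L$ sublayers, and $H\ge2$ heads of widths $d_k,d_v$. Its residual width is $d$ and its MLP width is $d_f>d$.

Let $x_j(X)$ be the state at the last position of $X$ after sublayer $j$. If $X$ has length $i$ and ends in token $c$, then $x_0(X)=e_c+\pi_i$, with learned embeddings $e_c,\pi_i$. Normalization is $\nu(x)=x/\sqrt{1+\|x\|^2}$.

For odd $j$, the vectors $q_h(X),k_h(X),v_h(X)$ are affine functions of $\nu(x_{j-1}(X))$, with matrices $W^Q_h,W^K_h,W^V_h$. The scores are $s_h(X,X')=q_h(X)\cdot k_h(X')$, and

$$x_j(X)=x_{j-1}(X)+o+\sum_h W^O_h\frac{N_h+b_h}{Z_h+a_h},\qquad (Z_h,N_h)=\sum_{X'\preceq X}e^{s_h(X,X')}\,(1,v_h(X')).$$

Here $o$ is a bias. A prefix $S$ gives every head of every block at most $m$ free slots $(\kappa_t,\omega_t)$. They contribute the *aggregates* $(a_h,b_h)=\sum_te^{q_h(X)\cdot\kappa_t}(1,\omega_t)$.

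For even $j$, let $w_l$ be the rows of $W^{\rm in}$, and set

$$x_j=x_{j-1}+o+W^{\rm out}\mu,\qquad \mu_l=\frac{t_l}{1+e^{-p(t_l)}},\qquad t_l=w_l\cdot\nu(x_{j-1})+\beta_l.$$

The fixed polynomial $p$ satisfies $p'>0$. This includes SiLU and the tanh form of GELU. The *exponents* of a sublayer are its scores, including prefix scores, or its numbers $p(t_l)$. The output is one next-token logit difference, $f(X)=w\cdot\nu(x_J(X))+\beta$. Matching the next-token distribution requires matching $f$.

An adapter is specified by a nonempty list of matrices of types $W^Q,W^K,W^V,W^O,W^{\rm in},W^{\rm out}$, from any blocks. Each *listed* matrix receives an update $BA$ of a prescribed rank $r\ge1$. A listed attention matrix may be one head's slice or several stacked slices. The factor $A$ may also read a constant coordinate. The vector $\theta$ collects all frozen weights and adapter factors.

GPT-2 fits this model after restricting its residual stream to the zero-mean hyperplane, rescaling, and absorbing the normalization gains and biases. This polynomial change of parameters has generically surjective differential, so it preserves almost-everywhere statements.

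Let $f_\Delta$ be the adapted output without a prefix, and $f_S$ the frozen output with prefix $S$. Define

$$\mathcal E_m(\mathcal D)=\inf_S\max_{X\in\mathcal D}|f_S(X)-f_\Delta(X)|,\qquad m^*(\mathcal D)=\min\{m:\mathcal E_m(\mathcal D)=0\}.$$

The infimum is over all prefixes with at most $m$ slots per head, with no bound on their entries. Soft prompts and demonstrations are special cases, provided the content keeps its position indices. Throughout, put

$$D=H(d_v+1),\qquad \tau=nV\binom{n+D}{D},\qquad P=nVD+(L-1)H(d_k+d_v)m.$$

First-block aggregates depend only on the last token and its position. Hence $P$ numbers determine the whole action of a prefix.

## 4 Compilation costs a lookup table

**Theorem 1 (Whole-network length law).** *There are $c>0$ and $n_0$, depending only on $V$ and the architecture, with the following property. For every adapter list, every $n\ge n_0$, and all $\theta$ in an open set of full measure,*

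$$m^*(\mathcal D_n)\ge cV^n.$$

*If $L\ge2$ and $Hd_v\ge d$, then also $m^*(\mathcal D_n)\le2V^n$.*

*Proof sketch.* Suppose a short prefix compiles the adapter. Section 5 works down from the output and shows that the prefixed network must produce the adapted exponents on time. Section 6 works up from the embeddings and finds that no matrix can be listed. The upper bound is Proposition 3. Appendix F completes the proof.

Thus a budget of $m$ slots already leaves a positive error floor on contexts of length $\log_Vm+O(1)$. The common practice of adapting queries in every block admits an explicit bound.

**Theorem 2 (Arbitrary domains).** *Suppose a first-block query or key matrix is listed, and let $n\ge2$. For all $\theta$ in an open set of full measure and every set $\mathcal D$ of contexts of length $n$,*

$$\mathcal E_m(\mathcal D)=0\quad\Longrightarrow\quad|\mathcal D|\le2L(L-1)H(d_k+d_v)\,m+(2L+1)\tau.$$

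*Proof sketch.* All but $JP$ contexts are on time at the first MLP, and first-block aggregates can serve at most $\tau$ of them (Appendix F).

The term $\tau$ is polynomial in $n$. For generic weights with the shape of GPT-2 small, Theorem 2 requires more than $10^{13}$ slots already on the set of four-token contexts.

**Proposition 3 (Lookup prefix).** *Let $L\ge2$ and $Hd_v\ge d$. For all $\theta$ in an open set of full measure, any prescribed final states on $\mathcal D\subseteq\mathcal D_n$ are attained exactly with $|\mathcal D|$ slots per head in the last block.*

*Proof sketch.* Last-block queries distinguish the contexts, so a Vandermonde system sets the head outputs freely (Appendix F).

## 5 Diverging prefixes and the timing of exponentials

A diverging sequence of prefixes can be replaced by a single prefix over a larger field. Let $\mathbb T$ be the field of logarithmic-exponential series. It is an elementary extension of the real exponential field and a subfield of a Hahn field $\mathbb R((\mathfrak M))$. On infinitesimals, its exponential is given by the Taylor series (van den Dries et al., 1997).

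If $\mathcal E_m(\mathcal D)=0$, elementarity gives a prefix over $\mathbb T$ with infinitesimal error on $\mathcal D$. Fix one. Write $\tilde x_j$ for its states and $x_j$ for the real adapted states. A finite element $y\in\mathbb T$ has a standard part $\operatorname{st}y\in\mathbb R$. For $F\subseteq\mathbb T$, let $\bar F$ be the set of standard parts of its finite elements.

From now on, *closure* means relative algebraic closure in $\mathbb R$ or $\mathbb T$, and $\operatorname{td}$ is transcendence degree. *Independent* means algebraically independent. Spans of exponents, and their linear independence, are over $\mathbb Q$. The *nullity* of a finite set over a field is its size minus its transcendence degree. A *tower* over a field arises from its closure in finitely many steps, each adjoining the exponential of an element and taking the closure.

Appendix A defines a countable field $C$ and a full-measure set of *generic* $\theta$. Fix a generic $\theta$. Let $\mathcal B$ be spanned by $C$, all frozen and adapted first-block scores, and all adapted exponents at one-token contexts. Let $\Bbbk$ be the closure of $C(\theta,e^{\mathcal B})$.

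**Lemma 4 (Limits add no freedom).** *Let $K\subset\mathbb T$ be a tower over $\Bbbk$ and $P$ further elements. Let $U$ be spanned by $\mathcal B$ and the exponents of the tower.*

*(a) $\operatorname{td}(\bar K/\Bbbk)\le P+\dim(\bar U/\mathcal B)$.*

*(b) Let $M\subset\mathbb R$ be a tower over $\Bbbk$ whose exponents span $U'$, and let $E$ be the closure of $\bar KM$. If $u_1,\dots,u_s\in E$ are linearly independent modulo $\bar U+U'$, then $\{e^{u_i}\}$ has nullity at most $P$ over $E$.*

*Proof sketch.* An infinite exponent spends one transcendence degree on a new order of magnitude. By Ax's theorem, an infinitesimal exponent spends one that standard parts cannot see (Appendix A).

A *tree* $\mathcal T\subseteq\mathcal D_n$ is a set closed under initial segments. Running the prefixed network on $\mathcal T$ gives towers $K_1\subseteq\dots\subseteq K_J$. Here $K_1$ is the closure of $\Bbbk$ and the $P$ numbers of Section 3, and $U_1=\mathcal B$. For $j\ge2$, the space $U_j$ adds the prefixed exponents of sublayer $j$, and $K_j$ adds their exponentials. The adapted network similarly gives real towers $\Bbbk=M_1\subseteq\dots\subseteq M_J=M$.

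For $j\ge2$ and $X\in\mathcal T$ of length at least two, the *cell* $(j,X)$ is the span of the adapted exponents of sublayer $j$ at $X$. Order cells by $j$, then by length, then lexicographically. Their sum $U'$ is direct and meets $\mathcal B$ trivially (Lemma 10). The *leading cell* of a nonzero element is the last cell in which it has a nonzero component. Set

$$W_j=U'\cap\bar U_j.$$

These are the adapted exponents that the prefixed network has obtained, in the limit, by sublayer $j$.

**Lemma 5 (Timing).** *For any tree $\mathcal T$, all but at most $JP$ of its contexts $X$ of length at least two have the following properties.*

*(a) No element of $W_j$ has leading cell $(j',X)$ with $j'>j$.*

*(b) If the error at $X$ is infinitesimal, then for each $2\le j\le J$ some element of $W_j$ has leading cell $(j,X)$. For even $j$, every nonzero element of that cell is the leading component of an element of $W_j$.*

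*Proof sketch.* Up to $P$ transcendence degrees, the two networks share information only through common exponents. The output needs the last exponentials, whose exponents need the preceding ones, and so on (Appendix C).

## 6 From outputs back to hidden states

Assume now that the error is infinitesimal on all of $\mathcal D_n$. Call $X$ *faithful at $j$* if $\operatorname{st}\tilde x_j(X)=x_j(X)$. For odd $j$, say that the adapter is *absent through $j$* if no matrix of sublayers $1,\dots,j$ is listed, and neither is $W^{\rm in}$ of sublayer $j+1$.

**Proposition 6 (First block).** *If $i\le n$ and $V^{i-1-D}>\tau+JP$, then the adapter is absent through $1$, and every context of length $i$ is faithful at $1$.*

**Proposition 7 (Later blocks).** *There is a constant $C_1$, depending only on the architecture, with the following property. Let $j\ge3$ be odd. Suppose the adapter is absent through $j-2$ and all but $b$ contexts are faithful at $j-2$. If $i\le n$ and $V^i>C_1(P+b)$, then the adapter is absent through $j$, and all but $C_1(P+b)$ contexts of length $i$ are faithful at $j$.*

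*Proof sketch.* We isolate one attention weight per head that can be varied independently of the rest of both computations. Timing then gives an identity between the exponents of the next MLP in the two networks. The square root in the normalization determines the poles of the state. Sending the isolated weights to infinity identifies the matrices (Appendices D and E).

## 7 Limitations

The floors are qualitative. The theorems do not exclude short prefixes at a moderate fixed tolerance, and they say nothing about task accuracy. They hold for generic weights and do not certify a particular checkpoint or a specially structured adapter. The constant $c$ produced by the proof is very small. Theorem 1 uses all contexts, including unnatural ones, and Theorem 2 removes this requirement only for first-block query and key updates. Rotary positions, ReLU, and gated MLPs are not treated.

## 8 Discussion and Conclusion

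At one head, compilability depends on the target. In a generic network with at least two blocks, every adapter placement has the same cost up to a constant factor: one slot per context. Depth removes the single-head error floors, because a lookup prefix becomes available. It does not give a succinct compiler, even when keys and values may diverge. The main remaining question is how quickly the error falls at lengths below this threshold.

## References

- J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- L. van den Dries, A. Macintyre, D. Marker. Logarithmic-exponential power series. *J. London Math. Soc.* 56, 1997.
- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 1994.
- S. Gupta et al. ReasonCACHE: Teaching LLMs to reason without weight updates. arXiv:2602.02366, 2026.
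- A. Hsu, R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- H. Jiang, N. Haghtalab. On surjectivity of neural networks. arXiv, 2025.
- J. Kirby. Exponential algebraicity in exponential fields. *Bull. London Math. Soc.* 42, 2010.
- X. L. Li, P. Liang. Prefix-tuning. *ACL*, 2021.
- X. Li, Z. Sha, C. Yang, D. Shi. A categorical atlas of parameter-efficient fine-tuning. arXiv:2610.12728, 2026.
- S. Marcotte, J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.
- M. Meyer, M. Michelessa, C. Chaux, V. Tan. Memory limitations of prompt tuning in transformers. arXiv:2509.00421, 2025.
- J. J. Mondal, I. F. Shihab. When can prefixes compile LoRA? arXiv:2609.36766, 2026.
- G. Nikolaou et al. Language models are injective and hence invertible. arXiv, 2025.
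- N. Nisan, A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity* 6, 1997.
- P. Petersen, M. Raslan, F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.* 21, 2021.
- A. Petrov, P. Torr, A. Bibi. When do prompting and prefix-tuning work? *ICLR*, 2024.
- Y. Wang, J. Chauhan, W. Wang, C.-J. Hsieh. Universality and limitations of prompt tuning. *NeurIPS*, 2023.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

## A Transcendence tools and the limit bound

### A.1 Cited results

**Ax's theorem** (Ax, 1971, Theorem 3). Let a family of derivations of a field of characteristic zero have common constant field $k$. Suppose $\partial z_i=z_i\partial y_i$ for every derivation $\partial$ in the family, and $y_1,\dots,y_s$ are linearly independent modulo $k$. Then $\operatorname{td}(k(y,z)/k)\ge s+\operatorname{rank}(\partial y_i)$.

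**Exponential closure** (Kirby, 2010, Theorems 1.1 and 1.2, Remark 3.4). Exponential algebraic closure on $\mathbb R$ is a pregeometry in which countable sets have countable closure. An element lies in the closure of a set exactly when it is killed by every derivation that kills the set and satisfies $\partial e^y=e^y\partial y$. For closed $C$ and any tuple $y$, the difference between $\operatorname{td}(C(y,e^y)/C)$ and the linear dimension of $y$ modulo $C$ is at least the pregeometry dimension of $y$ over $C$.

Let $C$ be the exponential closure of the coefficients of $p$. Call $\theta$ *generic* if its coordinates are independent over $C$ in this pregeometry. By countability and Fubini, almost every $\theta$ is generic.

Apply Kirby's inequality to $\theta$ and a basis of $U/C$, and then remove $e^\theta$. This gives $\operatorname{td}(C(\theta,U,e^U)/C(\theta))\ge\dim(U/C)$. The tower $\Bbbk$ has transcendence degree at most $\dim(\mathcal B/C)$ over $C(\theta)$. Therefore, for real $U\supseteq\mathcal B$ of finite dimension over $\mathcal B$,

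$$\operatorname{td}(\Bbbk(U,e^U)/\Bbbk)\ge\dim(U/\mathcal B).\tag{1}$$

The same holds for any other tower over $C(\theta)$ and its exponent span.

### A.2 Three elementary principles

**(P1)** Consider a function of $\theta$ built from $C$ by arithmetic, exponentials, and square roots of positive functions, and analytic everywhere. If it vanishes at one generic point, it vanishes identically. Indeed, the pregeometry supplies exponential derivations with $\partial_i\theta_l=\delta_{il}$, and applying them shows that all Taylor coefficients vanish.

**(P2)** Let an analytic function on a connected domain be algebraic over the rational functions with coefficients in $E$. If it vanishes at a point with coordinates independent over $E$, it vanishes identically. Otherwise the nonzero constant coefficient of its minimal polynomial would vanish at that point.

**(P3)** Let $F\subset\mathbb T$ be a field, and let $y$ be a finite tuple whose standard parts are independent over $\bar F$. If a polynomial over $F$ has a finite value at $y$, then its coefficients are finite. To see this, divide by the largest coefficient and take standard parts. The same division shows that $\overline{F(y)}=\bar F(\operatorname{st}y)$.

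We also use the standard inequality $\operatorname{td}(\bar F'/\bar F)\le\operatorname{td}(F'/F)$ for $F\subseteq F'$. Partial derivatives with respect to independent real numbers are extended to $\mathbb R$ by completing a transcendence basis.

### A.3 Proof of Lemma 4

(a) Let $\eta_1,\dots,\eta_s$ be a basis of the infinitesimals of $U$. Let $u_1,\dots,u_g$ be a basis of $U$ modulo its finite elements. Since $K$ is a tower,

$$\operatorname{td}(K/\Bbbk)\le P+\dim(U/\mathcal B)=P+s+g+\dim(\bar U/\mathcal B).$$

Take finite $y_1,\dots,y_a\in K$ whose standard parts are independent over $\Bbbk$. It suffices to show $\operatorname{td}(K/\Bbbk)\ge s+g+a$.

Use two kinds of derivations of $\mathbb R((\mathfrak M))$. The first applies a $\Bbbk$-derivation of $\mathbb R$ to every coefficient. The second sends $\sum c_{\mathfrak m}\mathfrak m$ to $\sum\lambda(\mathfrak m)c_{\mathfrak m}\mathfrak m$, for a homomorphism $\lambda:\mathfrak M\to(\mathbb R,+)$. Their common constant field is $\Bbbk$. They commute with infinite sums, so $\partial e^{\eta_i}=e^{\eta_i}\partial\eta_i$.

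For a subfield $K'$, let $\varrho(K')$ be the rank of the vectors $(\partial y)_\partial$ with $y\in K'$. The leading monomials of the $e^{u_i}$ are multiplicatively independent. Choose derivations of the first kind dual to the $\operatorname{st}y_i$, and of the second kind dual to these monomials. The matrix of the values $\partial y_i$ and $\partial e^{u_i}/e^{u_i}$ has finite entries. Its standard part is block triangular with identity diagonal blocks. Hence $\varrho(K)\ge a+g$.

For $K'=\Bbbk(\eta,e^\eta)$, Ax's theorem gives $\operatorname{td}(K'/\Bbbk)\ge s+\varrho(K')$. Also $\operatorname{td}(K/K')\ge\varrho(K)-\varrho(K')$. Adding these proves (a).

(b) Adjoin the exponentials of $M$ to $\bar K$ one at a time. Each raises the transcendence degree by at most one. It adds nothing if its exponent lies in the span of $\bar U$ and the earlier exponents. Thus $\operatorname{td}(E/\Bbbk)\le P+\dim((\bar U+U')/\mathcal B)$. Now apply (1) to the span of $\bar U$, $U'$ and the $u_i$. ∎

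## B Generic nondegeneracy

Fix a length $i\ge2$. The *variables of length $i$* are the first-block weights $e^{s_h(X,X')}$ with $|X'|<|X|=i$, both frozen and adapted. The two coincide, and count once, when neither $W^Q_h$ nor $W^K_h$ is listed. Such a weight depends on $X,X'$ only through their last tokens and lengths.

Let $\Bbbk_i$ be the tower over $C(\theta)$ generated by all other first-block weights at lengths at most $i$, and by the adapted exponentials at one-token contexts. Note that $\mathcal B\subset\Bbbk_i$. For a polynomial $g$, write $g^{\rm odd}(x)=(g(x)-g(-x))/2$.

**Lemma 8.** *The following hold at generic $\theta$, for contexts $X$ of length at least two. Unqualified quantities belong to the adapted network.*

1. *Every $t_l$ and every vector $W^O_h(N_h-Z_hv_h(X'))$ is nonzero. The frozen $W^{\rm in}$ and $W^{\rm out}$ have rank $d$.*
2. *Let $g$ be a nontrivial rational combination of the exponents of an MLP, viewed as a polynomial in its normalized input. Then $g^{\rm odd}$ is nonzero at the input produced by $X$.*
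3. *Let $j$ be even. Let $G$ be the output if $j=J$, and otherwise a nontrivial rational combination of the scores of sublayer $j+1$ at $X$. View $G$ as a function of $x_j(X)$, with earlier keys fixed, and put $y=x_{j-1}(X)+o$. Then $\nabla G(y)\cdot W^{\rm out}_{:l}\ne0$ for every $l$. If $W^{\rm out}$ is listed, then $G(x_j(X))$ changes when its update $BA$ is removed from $x_j(X)$. Moreover, some $\xi$ over $C(\theta)$ in the kernel of the frozen $W^{\rm out}$ satisfies $\nabla G(x_j(X))\cdot BA\xi\ne0$.*
4. *In one attention sublayer, take the quadratic forms $W^Q_hx\cdot W^K_hx$, frozen for all heads and adapted for heads with a listed query or key. These forms are linearly independent over $\mathbb Q$.*
5. *The variables of length $i$ are independent over $\Bbbk_i$.*

*Proof.* By (P1), each nonvanishing claim needs only one witnessing value of $\theta$. Setting the outputs of earlier sublayers to zero lets the position embeddings prescribe all the input states. Item 1 follows by taking uniform attention and suitable values. For item 2, keep one row $w_l$ with a nonzero coefficient and use $p'>0$.

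For item 3, set all adapters and sublayer outputs to zero. Keep one head that occurs in $G$, with score equal to the product of the first normalized coordinates. Set all earlier states to zero, except one that occurs in $G$ if the self-score does not occur. Then $G$ is a nonzero multiple of $\nu(x)_1^2$ or of $\nu(x)_1$, so $\nabla G\ne0$ at a suitable state. The same is clear for the output. Now perturb a column of $W^{\rm out}$, or of $B$, in the direction of $\nabla G$. This gives the first two claims. For the last, take a kernel vector $\xi$ given by cofactors, which is nonzero since $d_f>d$. To first order in $B$, the expression is a product of functions that are not identically zero.

For item 4, a rank-one update can make one chosen adapted score the product of the first normalized coordinates, with all frozen scores and all other adapted scores zero. This removes the adapted coefficients from any relation. The frozen heads can then be isolated one at a time.

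For item 5, by (1) it suffices to show that the corresponding scores are linearly independent modulo $C$ and the exponents of $\Bbbk_i$. A relation is an identity in $\theta$. Differentiate it in the first coordinates of $\pi_i$ and $\pi_{i'}$, where $i'<i$. Only the scores from position $i$ to position $i'$ survive. Isolate one head as in item 4, and put all embeddings on the first axis. With $\psi(t)=(1+t^2)^{-3/2}$, this leaves

$$\sum_{c,c'}\lambda_{cc'}\,\psi(e_c+\pi_i)\,\psi(e_{c'}+\pi_{i'})\equiv0.$$

Distinct translates of $\psi$ are linearly independent, by the Fourier transform. Hence all $\lambda_{cc'}$ vanish. ∎

As a function of one attention weight $\zeta$, an adapted state has the form

$$x=u+\frac r{z+\zeta},\qquad r\ne0,\tag{2}$$

where $r$ is the vector in Lemma 8(1).

**Lemma 9 (Separating the square root).** *Let $\mathbb F\subset\mathbb R$ be a rational function field over a field $E\ni\theta$. Let $x\in\mathbb F^d$ be an adapted state after attention, at a context of length at least two, and put $\rho=1+\|x\|^2$. Let $\partial$ be a nonempty product of partial derivatives, each in a variable $\zeta$ for which (2) holds with $u,r,z$ free of $\zeta$. Let $g$ be as in Lemma 8(2) for the next MLP, and let $\tilde g$ be a polynomial over $E$. Let $\bar x=y/\sqrt{\bar\rho}$ with $y\in\mathbb F^d$ and $\bar\rho\in\mathbb F$. If $\partial\big(g(\nu(x))-\tilde g(\bar x)\big)=0$, then*

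$$\rho\bar\rho\text{ is a square in }\mathbb F,\qquad g^{\rm odd}(\nu(x))=\tilde g^{\rm odd}(\bar x).$$

*In particular, $\partial g(\nu(x))\ne0$.*

*Proof.* We have

$$\rho\,(z+\zeta)^2=(1+\|u\|^2)(z+\zeta)^2+2(u\cdot r)(z+\zeta)+\|r\|^2.$$

The discriminant is negative by Cauchy–Schwarz, so $\rho$ has simple zeros in $\zeta$. Thus $\sqrt\rho\notin\mathbb F$, and $R^2\rho$ depends on $\zeta$ for every nonzero $R\in\mathbb F$. Each factor of $\partial$ is therefore injective on $\mathbb F\sqrt\rho$.

Distinct square classes give direct summands, and derivations preserve them. So the $\mathbb F\sqrt\rho$ component of $g(\nu(x))-\tilde g(\bar x)$ is zero. The first term contributes $g^{\rm odd}(\nu(x))$, which is nonzero by Lemma 8(2). The second term can cancel it only as stated. The last claim is the case $\tilde g=0$. ∎

## C Proof of the timing lemma

**Lemma 10.** *The exponents spanning the cells are linearly independent modulo $\mathcal B$, and their exponentials form a transcendence basis of $M/\Bbbk$. Identify the space of differentials $\Omega_{M/\Bbbk}$ with $M\otimes U'$ through $de^u/e^u\leftrightarrow u$.*

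*If $u\in U'$ has leading cell $(j+1,X)$ with $j\ge2$, then $du$ has leading cell $(j,X)$. Also $df_\Delta(X)$ has leading cell $(J,X)$. When the leading cell of such a differential belongs to an MLP, its coordinates in that cell are linearly independent over $\mathbb Q$.*

*Proof.* Consider a nontrivial combination of sublayer-2 exponents whose last context is $X$, of length $i$. Let $\partial_X$ be the product of the derivatives, over $\Bbbk_i$, in the $i-1$ adapted head-1 variables used by $X$. It kills $\mathcal B$ and the terms of all other contexts in the combination. By Lemma 9 it does not kill the term of $X$. So these exponents are linearly independent modulo $\mathcal B$.

Assume linear independence through sublayer $j$. By (1), the corresponding exponentials are independent over $\Bbbk$. Take a combination whose last cell is $(j+1,X)$. It involves no exponential beyond cell $(j,X)$, and only its last component involves those of $(j,X)$. For odd $j$, Lemma 9 shows that it depends on them.

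For even $j$, put $\sigma_l=e^{p(t_l)}/(1+e^{p(t_l)})$. The coordinates of the differential in cell $(j,X)$ are

$$t_l\,\sigma_l(1-\sigma_l)\;\nabla G\Big(y+\sum_{l'}\sigma_{l'}t_{l'}W^{\rm out}_{:l'}\Big)\cdot W^{\rm out}_{:l}.$$

By (P2), a rational relation among them, with coefficients $\lambda_l$, holds identically in $\sigma$. Differentiating in $\sigma_l$ at $\sigma=0$ gives $\lambda_lt_l\nabla G(y)\cdot W^{\rm out}_{:l}=0$. So $\lambda=0$ by Lemma 8(1,3).

In both cases the differential is nonzero, so the combination is not in $\mathcal B$. This continues the induction. The output is treated in the same way. ∎

*Proof of Lemma 5.* Put $I_j=\bar K_j\cap M$. By (1), the compositum $\bar K_jM$ has transcendence degree over $\Bbbk$ at least

$$\dim(\bar U_j/\mathcal B)+\dim U'-\dim W_j.$$

By Lemma 4(a), it has transcendence degree at most

$$P+\dim(\bar U_j/\mathcal B)+\dim U'-\operatorname{td}(I_j/\Bbbk).$$

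Hence $\operatorname{td}(I_j/\Bbbk)\le\dim W_j+P$. Let $\Lambda_j\subseteq M\otimes U'$ be spanned by the differentials of $I_j$. Since $e^{W_j}\subset I_j$, the space $\Lambda_j$ contains $M\otimes W_j$, with codimension at most $P$.

For a subspace $W$ and a cell $\gamma$, let $\operatorname{gr}_\gamma W$ consist of the $\gamma$-components of those elements of $W$ that have no later component. These dimensions sum to $\dim W$. Therefore

$$\operatorname{gr}_\gamma\Lambda_j=M\otimes\operatorname{gr}_\gamma W_j$$

for all but $P$ cells $\gamma$. Discard every context that occurs in such an exceptional cell, for some $1\le j\le J$. This discards at most $JP$ contexts. Let $X$ be a remaining one.

We have $W_{j+1}\subset I_j$, because $U_{j+1}\subset K_j$. By Lemma 10, for $j'\ge2$,

$$\operatorname{gr}_{(j'+1,X)}W_{j+1}\ne0\quad\Longrightarrow\quad\operatorname{gr}_{(j',X)}W_j\ne0.$$

For even $j'$, the space on the right is the whole cell. Indeed, its extension to $M$ contains a vector whose coordinates satisfy no rational linear relation.

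Iterating this implication down to $W_1=0$ proves (a). If the error at $X$ is infinitesimal, then $f_\Delta(X)\in I_J$. This starts the same descent at $(J,X)$ and proves (b). ∎

## D Rigidity of one attention sublayer

Fix an attention sublayer $j$ with no listed matrix before it, a context $X$ of length at least two, and $X'\preceq X$. Let $\zeta_h$ and $\zeta^\flat_h$ be the weights $e^{s_h(X,X')}$ computed from the real states with the adapted and the frozen matrices, respectively. Write the adapted state as

$$x=u'+\sum_h\frac{r_h}{z_h+\zeta_h},\qquad u'=x_{j-1}(X)+o+\sum_hW^O_hv_h(X').$$

Let $u$ be the expression $u'$ with frozen matrices. Suppose that the prefixed state is

$$\tilde x=\tilde u+\sum_h\frac{\tilde r_h}{\tilde z_h+\tilde\zeta_h},\qquad \operatorname{st}\tilde u=u,\quad\operatorname{st}\tilde\zeta_h=\zeta^\flat_h,\quad\tilde z_h\ge0,$$

with $\tilde u,\tilde r_h,\tilde z_h$ over a field $F\subset\mathbb T$. Suppose also that the distinct numbers among the $\zeta_h,\zeta_h^\flat$ are independent over a real field $E$ containing $\bar F,\theta,u',r_h,z_h$. Put $\bar x=\operatorname{st}\nu(\tilde x)$ and $\rho=1+\|x\|^2$.

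**Lemma 11.** *(a) We have $\bar x=y/\sqrt{\bar\rho}$, with $y$ and $\bar\rho$ over $\bar F(\zeta^\flat)$.*

*(b) Suppose $\rho\bar\rho$ is a square in $E(\zeta,\zeta^\flat)$. Suppose also that for every adapted exponent $g_l$ of the next MLP, some rational combination $\tilde g_l$ of its frozen exponents satisfies $g_l^{\rm odd}(\nu(x))=\tilde g_l^{\rm odd}(\bar x)$. Then the adapter is absent through $j$, and*

$$\operatorname{st}\tilde z_h=z_h,\qquad\operatorname{st}\tilde r_h=r_h,\qquad\operatorname{st}\tilde x=x.$$

*Proof.* (a) Put $\delta_h=-\tilde r_h/(1+\tilde z_h)^2$ and $\tilde c=\tilde u+\sum_h\tilde r_h/(1+\tilde z_h)$. Then

$$(1,\tilde x)=(1,\tilde c)+\sum_h(0,\delta_h)\,\frac{(\tilde\zeta_h-1)(1+\tilde z_h)}{\tilde z_h+\tilde\zeta_h}.$$

The last fraction has standard part $(\zeta^\flat_h-1)/\ell_h$, where $\ell_h=1-\epsilon_h+\epsilon_h\zeta^\flat_h$ and $\epsilon_h=\operatorname{st}(1+\tilde z_h)^{-1}$. These $H$ functions and the constant $1$ are linearly independent over $\bar F$.

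Divide by the largest absolute value $\lambda\ge1$ of a coordinate of $(1,\tilde c)$ or of a $\delta_h$, and take standard parts. The result is a nonzero vector $(y_0,y)$ over $\bar F(\zeta^\flat)$, with $y_0=\operatorname{st}(1/\lambda)$. Set $\bar\rho=y_0^2+\|y\|^2$.

(b) *The limit is finite.* Consider the polynomials

$$R=\rho\prod_h(z_h+\zeta_h)^2,\qquad\bar R=\bar\rho\prod_h\ell_h^2.$$

By the discriminant computation in Lemma 9, $R$ has degree two and simple zeros in each $\zeta_h$. It is therefore squarefree. Since $R\bar R$ is a square, $R$ divides $\bar R$. But $\bar R$ involves only the $\zeta^\flat_h$, with degree at most two in each. So $\zeta_h^\flat=\zeta_h$ for all $h$, and $\bar R$ is a nonzero constant multiple of $R$. In particular, no query or key matrix of this sublayer is listed.

Suppose some $\tilde z_h$ is infinite, so that $\ell_h=1$. The coefficient of $\zeta_h^2$ in $\bar R$ is then a constant times $\prod_{h'\ne h}\ell_{h'}^2$. The same coefficient in $R$ is

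$$\Big(1+\Big\|u'+\sum_{h'\ne h}\frac{r_{h'}}{z_{h'}+\zeta_{h'}}\Big\|^2\Big)\prod_{h'\ne h}(z_{h'}+\zeta_{h'})^2,$$

which has simple zeros because $H\ge2$. This is a contradiction. So each $\tilde z_h$ has a standard part $\bar z_h\ge0$, and

$$y=y_0u+\sum_h\frac{\operatorname{st}(\tilde r_h/\lambda)}{\bar z_h+\zeta_h}.$$

The coefficient of $\prod_h\zeta_h^2$ is nonzero in $R$, and in $\bar R$ it is a multiple of $y_0^2$. Thus $\lambda$ is finite, and

$$\operatorname{st}\tilde x=x^\flat(\zeta):=u+\sum_h\frac{\operatorname{st}\tilde r_h}{\bar z_h+\zeta_h}.$$

*The matrices agree.* By (P2), the equality $g_l^{\rm odd}(\nu(x(\zeta)))=\tilde g_l^{\rm odd}(\nu(x^\flat(\zeta)))$ holds for all positive $\zeta$. Sending every $\zeta_h$ to infinity gives

$$g_l^{\rm odd}(\nu(u'))=\tilde g_l^{\rm odd}(\nu(u)).\tag{3}$$

No prefix quantity remains. By (P1), equation (3) is an identity in $\theta$, with the same rational coefficients. Neither $u$ nor $u'$ depends on the next MLP.

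Setting all frozen rows $w_l$ to zero kills the right side of (3). An update of $W^{\rm in}$ could keep the left side nonzero for some $l$, so $W^{\rm in}$ is not listed. Keeping one row at a time then shows that $\tilde g_l=\lambda_lg_l$ for a rational $\lambda_l$. Expanding to first order in $w_l$ gives $\nu(u')=\lambda_l\nu(u)$. At zero adapter factors $u'=u$, so $\lambda_l=1$. Hence $u'\equiv u$, which excludes listed value and output matrices.

*The states agree.* The map $s\mapsto p(\beta_l+s)-p(\beta_l-s)$ is strictly increasing. So $w_l\cdot\nu(x(\zeta))=w_l\cdot\nu(x^\flat(\zeta))$ for all $l$ and all positive $\zeta$. The rows span $\mathbb R^d$ and $\nu$ is injective, so $x(\zeta)\equiv x^\flat(\zeta)$. Since $r_h\ne0$, comparing poles and residues finishes the proof. ∎

## E Proofs of the faithfulness results

### E.1 The first block

The *class* of a context is its last token together with its length. Let $\alpha_r\in\mathbb T^D$ be the first-block aggregates of class $r$. There are $nV$ classes.

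**Lemma 12.** *Let $E_r\subset\mathbb R$ be at most $nV$ fields of transcendence degree at most $D$ over a field $k$. Let $\partial_X$, for $X\in\mathcal A$, be products of at most $n$ derivations of $\mathbb R$ over $k$. Then the vectors $(\partial_X\phi)_{X\in\mathcal A}$ with $\phi\in\sum_rE_r$ span a real space of dimension at most $\tau$.*

*Proof.* Let $y$ be a transcendence basis of $E_r$. For $\phi\in E_r$, the chain rule gives

$$\partial_X\phi=\sum_{|\gamma|\le n}c_{X,\gamma}\,\frac{\partial^\gamma\phi}{\partial y^\gamma},$$

with real coefficients that do not depend on $\phi$. There are at most $\binom{n+D}D$ multi-indices $\gamma$. ∎

*Proof of Proposition 6.* Fix a last token $c$, and consider only the variables of length $i$ with that last token.

*Step 1: make the variables independent of their aggregates.* Call each position $i'<i$ either free or fixed to one token. Let $\Phi$ contain the variables of all tokens at free positions. Let $\Gamma$ contain those of the chosen tokens at fixed positions. Put $F_0=\Bbbk_i(\alpha_{c,i},\Gamma)$. Initially all positions are free.

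If $\Phi$ is dependent over $\bar F_0$, some $\zeta\in\Phi$ is algebraic over $\bar F_0(\Phi\setminus\{\zeta\})$. Fix the position of $\zeta$ to a token other than the token of $\zeta$. This can only enlarge $F_0$, and it removes $\zeta$ from $\Phi\cup\Gamma$. By Lemma 8(5), the quantity

$$\operatorname{td}\big(\bar F_0(\Phi)\,/\,\Bbbk_i(\Phi,\Gamma)\big)$$

increases by at least one. It never exceeds $\operatorname{td}(F_0/\Bbbk_i(\Gamma))\le D$. So after fixing at most $D$ positions, $\Phi$ is independent over $\bar F_0$. Let $\mathcal A$ be the set of contexts of class $(c,i)$ consistent with the fixed positions. Then $|\mathcal A|\ge V^{i-1-D}$.

*Step 2: remove the influence of shorter contexts.* For $X\in\mathcal A$, let $\partial_X$ be the product of the derivatives, over $\bar F_0$, in its adapted head-1 variables at free positions.

At a shorter context of class $r$, the prefixed exponents of sublayer 2 are finite and algebraic over $\Bbbk_i(\alpha_r)$. Their standard parts lie in a field $E_r\supseteq\Bbbk_i$ of transcendence degree at most $D$ over $\Bbbk_i$. The adapted exponents at that context, and $\mathcal B$, lie in $\Bbbk_i$.

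Let $\Xi$ be the space given by Lemma 12. Choose at most $\tau$ coordinates that determine its vectors, and delete those contexts from $\mathcal A$. More than $JP$ contexts remain. Let $\mathcal T$ consist of these and all shorter contexts.

*Step 3: apply timing.* Some remaining $X$ satisfies Lemma 5(b). For each $l$, we obtain an element of $W_2$ with leading component $g_l$ at $X$. Comparing its two expressions gives

$$\sum_{Y\text{ remaining}}\Big[g_Y(\nu(x_1(Y)))-\tilde g_Y(\operatorname{st}\nu(\tilde x_1(Y)))\Big]\in\sum_rE_r,\qquad g_X=g_l.$$

Here $g_Y$ and $\tilde g_Y$ are rational combinations of adapted and frozen MLP exponents, respectively.

The bracket at $Y$ is algebraic over $\bar F_0$ and the free variables of $Y$, by (P3). Hence $\partial_{X''}$ kills it for every $X''\ne Y$. Applying all the operators gives a vector of $\Xi$ that vanishes at the deleted coordinates. That vector is therefore zero, and $\partial_X$ kills the bracket at $X$.

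Choose $X'\preceq X$ ending at a free position. Apply Lemma 11(a) with $F$ generated over $F_0$ by the other variables in $\Phi$, and with $E=\bar F$. The independence hypothesis holds by (P3). Lemma 9, with $\mathbb F=\bar F_0(\Phi)$, supplies the hypotheses of Lemma 11(b). So the adapter is absent through $1$.

Finally, $\tilde z_h=z_h+a_h$ and $\tilde r_h=r_h+W^O_h(b_h-a_hv_h(X'))$. Lemma 11(b) shows that $a_h$ and $W^O_hb_h$ are infinitesimal. These aggregates are shared by the entire class $(c,i)$, so every context in that class is faithful. ∎

### E.2 Later blocks

*Proof of Proposition 7.* Implicit constants depend only on the architecture. We choose $C_1$ larger than the total of all losses below. Since $P\ge V$, we may assume $i\ge2$ and count one-token contexts among the losses.

At a context faithful at $j-2$, the prefixed MLP output has standard part

$$x^\flat=x_{j-2}+o+W^{\rm out}\mu,$$

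with the frozen $W^{\rm out}$. The adapted state $x_{j-1}$ differs from $x^\flat$ only by a possible update of this matrix.

*Step 1: make the MLP activations independent.* Form the towers on the full tree $\mathcal D_n$, and let $E_0$ be the closure of $\bar K_{j-2}M_{j-2}$. By Lemma 5(a), the cells $(j-1,X)$ of all but $JP$ contexts are jointly linearly independent modulo $\bar U_{j-2}$ and the earlier sublayers' cells. Apply Lemma 4(b). After removing $O(P+b)$ contexts in total, the remaining *good* contexts are faithful at $j-2$, and their activations $\mu_l$ are jointly independent over $E_0$. Their vectors $x^\flat$ also have jointly independent coordinates, since $W^{\rm out}$ has rank $d$.

Let $F$ be the closure of $K_{j-2}$ and all $\tilde x_{j-1}(Y)$ with $|Y|<i$. Let $E_1$ be the closure of $\bar F$, $E_0$, and all $\mu(Y)$ with $|Y|<i$.

The transcendence degree of $\bar F$ over $\bar K_{j-2}$ is at most $d$ times the number of shorter contexts. Each good one accounts for $d$ of this through $x^\flat(Y)\in\bar F^d$. Hence $E_1$ has transcendence degree $O(P+b)$ over the field generated by $E_0$ and the activations of good shorter contexts.

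Removing another $O(P+b)$ contexts leaves a set $\mathcal A$ of good contexts of length $i$ whose activations are jointly independent over $E_1$. Let $\mathcal T$ consist of $\mathcal A$ and all shorter contexts.

*Step 2: exclude an update of $W^{\rm out}$.* On $\mathcal T$, every prefixed exponent through sublayer $j$ is a polynomial over $F$ in the vectors $\nu(\tilde x_{j-1}(X))$, $X\in\mathcal A$. By (P3), the space $\bar U_j$ for $\mathcal T$ consists of polynomials over $\bar F$ in the vectors $\nu(x^\flat(X))$.

Since $|\mathcal A|>JP$, Lemma 5(b) gives an element of $W_j$ with leading cell $(j,X)$ for some $X\in\mathcal A$. Let $G$ be its leading component. Suppose $W^{\rm out}$ is listed, and take $\xi$ from Lemma 8(3). Consider the derivation over $E_1$ that sends $\mu(X)$ to $\xi$ and kills the activations of the other members of $\mathcal A$. It kills every $x^\flat$, hence all of $\bar U_j$. But it sends our element to $\nabla G\cdot BA\xi\ne0$. So $W^{\rm out}$ is not listed, and $x^\flat=x_{j-1}$.

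*Step 3: isolate the self-attention weights.* Let $K^-$ and $M^-$ be the prefixed and adapted towers on $\mathcal T$ through sublayer $j$, omitting the self-weights $e^{s_h(X,X)}$ of sublayer $j$ for $X\in\mathcal A$. Let $U^-$ and $U'^-$ be their exponent spans. Let $E$ be the closure of $\bar K^-M^-$.

The retained exponents have degree at most one in the normalized inputs at $X\in\mathcal A$. This includes all prefix scores and all scores against earlier keys. By (P3), the elements of $\bar U^-+U'^-$ are polynomials of degree at most one over $E_1$ in the independent coordinates of the $\nu(x_{j-1}(X))$.

The frozen and adapted self-scores have linearly independent quadratic parts, by Lemma 8(4). As usual, coinciding scores count once. So they are linearly independent modulo $\bar U^-+U'^-$. They also lie in $E$. By Lemma 4(b), after removing at most $P$ further contexts, the distinct self-weights $\zeta_h,\zeta_h^\flat$ at all remaining $X$ are jointly independent over $E$.

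*Step 4: apply timing.* Use Lemma 5(b) on the tree with these contexts removed. For all but $JP$ remaining $X$, every exponent $g_l$ in cell $(j+1,X)$ is the leading component of an element of $W_{j+1}$.

Compare the two expressions of this element. The prefixed MLP exponents are finite, so the part from earlier prefixed sublayers is finite too, and its standard part lies in $E$. The terms from earlier adapted sublayers and from shorter contexts also lie in $E$. By Lemma 11(a), with $K^-$ in the role of $F$, the terms at another remaining context are algebraic over $E$ and that context's own self-weights.

Differentiating in the self-weight $\zeta_1$ of $X$ therefore leaves

$$\frac{\partial}{\partial\zeta_1}\Big(g_l(\nu(x_j(X)))-\tilde g_l(\operatorname{st}\nu(\tilde x_j(X)))\Big)=0$$

for a rational combination $\tilde g_l$ of frozen exponents. Lemmas 9 and 11(b), with $X'=X$, show that the adapter is absent through $j$ and that $X$ is faithful at $j$. The total number of contexts of length $i$ removed is $O(P+b)$. ∎

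## F Proofs of the main results

### F.1 Proof of Theorem 1

Let $\theta$ be generic and suppose $\mathcal E_m(\mathcal D_n)=0$. Let $b_j$ be the number of contexts not faithful at $j$. Provided the hypotheses of Propositions 6 and 7 hold at length $n$, these propositions give

$$b_1\le2V^{D+1}(\tau+JP),\qquad b_j\le\sum_{i\le n}\min\{V^i,\,C_1(P+b_{j-2})\}.$$

The function $\sum_{s\ge0}\min\{V^{-s},t\}$ tends to zero with $t$, and there are only $L$ steps. So there is $c_0>0$, depending only on $V$ and the architecture, with the following property. If $\tau+P<c_0V^n$, all these hypotheses hold in turn, and $b_{J-1}<V^n$.

In that case the adapter is absent through $J-1$, and some context $X$ of length $n$ is faithful at $J-1$. The list is nonempty, so it consists of the last $W^{\rm out}$. But then $\operatorname{st}f_S(X)$ is the output with this update removed. That differs from $f_\Delta(X)$ by Lemma 8(3), a contradiction.

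Hence $\tau+P\ge c_0V^n$. Since $\tau$ is polynomial in $n$ and $P=O(n+m)$, we get $m\ge cV^n$ for all $n\ge n_0$.

For fixed $n$ and $m<cV^n$, the set of $\theta$ with $\mathcal E_m(\mathcal D_n)=0$ is thus null. It is definable in the real exponential field, which is o-minimal (Wilkie, 1996). Its closure is therefore null as well, which gives the open set. The upper bound follows from Proposition 3 and $|\mathcal D_n|\le2V^n$. ∎

### F.2 Proof of Theorem 2

Let $\theta$ be generic, and let head 1 have a listed query or key in the first block. Let $k$ be generated over $\Bbbk_n$ by all variables of length $n$ except the adapted ones of head 1. The excluded variables are independent over $k$ by Lemma 8(5), and $k$ contains every frozen first-block weight.

Use the tree of initial segments of $\mathcal D$. Every prefixed exponent of sublayer 2 is algebraic over $k(\alpha_r)$, where $r$ is the class of its context. So $\bar U_2\subseteq\sum_rE_r$, for fields $E_r$ of transcendence degree at most $D$ over $k$.

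For $X\in\mathcal D$, let $\partial_X$ be the product of the derivatives in its $n-1$ adapted head-1 variables. By Lemma 5(b), at least $|\mathcal D|-JP$ contexts $X$ have an element $u_X\in W_2$ with leading cell $(2,X)$. The vector $(\partial_Yu_X)_{Y\in\mathcal D}$ vanishes at every $Y$ after $X$, and it is nonzero at $X$ by Lemma 9. These vectors are linearly independent, so Lemma 12 gives

$$|\mathcal D|\le JP+\tau.$$

Substitute the value of $P$ and use $nVD\le\tau$. The passage to an open set is as in F.1, since only finitely many pairs $(\mathcal D,m)$ violate the inequality. ∎

### F.3 Proof of Proposition 3

For $X\ne Y$, the difference of their frozen last-block queries at any head is an analytic function of $\theta$. It is not identically zero. If the classes differ, set all sublayer outputs to zero and choose suitable embeddings. If the classes agree, use only the first attention sublayer, with uniform weights, and average a coordinate that separates the two contexts.

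So on an open set of full measure, the queries of all contexts are distinct at every last-block head. We may also assume that $[W^O_1\cdots W^O_H]$ has rank $d$.

For each head, choose $\kappa$ so that the numbers $q_h(X)\cdot\kappa$ are distinct, and use the keys $t\kappa$ for $t=1,\dots,|\mathcal D|$. The matrix $(e^{t\,q_h(X)\cdot\kappa})_{X,t}$ is an invertible Vandermonde matrix. The prefix values can therefore set every $b_h$ freely on $\mathcal D$, and hence every state $x_{J-1}(X)$.

The last MLP sublayer is the identity plus a bounded continuous map. It is surjective by Brouwer's fixed-point theorem, so every prescribed final state is attained. ∎
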